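# Choosing One Seed Against a Filter Bubble: The Optimal Subquadratic-Time Ratio Under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

In the RIC-FB model of Banerjee, Chen and Lakshmanan, two opposing items spread through a network. A user who holds one accepts the other with probability $\kappa$, and the host earns $\delta$ for a user's first item and $\Delta$ for her second. Their heuristic picks seeds one at a time from reverse influence samples, which it prunes to trees in order to score them quickly. Assuming the Orthogonal Vectors Hypothesis (OVH), we determine how well any fast algorithm can choose a single seed.

Fix $0<\kappa<1$ and $\delta,\Delta>0$. For networks of in-degree at most $d\ge2$, let $\theta$ be the largest root in $[0,1]$ of $\theta=\kappa(1-(1-\theta)^d)$. We achieve ratio $\delta/(\delta+\theta\Delta)-\epsilon$ in near-linear time. Under OVH, no truly subquadratic algorithm achieves $\delta/(\delta+\theta\Delta)+\epsilon$, although near-quadratic time suffices for $1-\epsilon$. This gives a phase transition inside polynomial time at $\kappa=1/d$. The lower bound holds for every fixed budget, while the matching algorithm is for one seed or one greedy step. We obtain the corresponding exact ratios for undirected networks of bounded degree and for unrestricted networks. On weighted cascade networks, we achieve $1-\epsilon$ for one greedy step in near-linear time.

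Additional Key Words and Phrases: filter bubble, reverse influence sampling, fine-grained complexity, percolation

## 1 INTRODUCTION

One way to counter a filter bubble is to start a campaign for the opposing viewpoint. Banerjee, Chen and Lakshmanan [2] pointed out that the two campaigns then compete, since a user who has adopted one viewpoint may decline to adopt and forward the other. In their problem FBRewMax, the seeds of an item $a$ are given, and up to $k$ seeds of an item $b$ are chosen to maximize a reward that favors users who adopt both.

They give two scalable algorithms. SpreadGRD ignores co-adoption, and its guarantee loses a factor $\delta/(\delta+\kappa\Delta)$ for doing so. RewGRD performs best in their experiments but has no guarantee. It samples reverse reachable (RR) sets and weights each node by the reward that seeding it would add at the root. The authors state, without proof, that these weights cannot be computed efficiently on a general RR graph, so they keep only a breadth-first tree. This can be costly.

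**Example 1.** Item $a$ reaches a large audience through a long chain of users. A user $z$ addresses the audience directly. Another user $u$ influences both $z$ and the head of the chain. Seeding $b$ at $z$ brings both items to the audience. Seeding $b$ at $u$ also captures the chain and shuts $a$ out. A tree grown backwards from an audience member finds $u$ through $z$ and drops the arc from $u$ to the chain, so it cannot see the difference. □

In classical influence maximization, a $(1-\epsilon)$-optimal seed can be found in near-linear time [5]. We ask whether this remains possible under competition, by any method. The answer is governed by a branching process. Put
$$g_d(x)=\kappa\bigl(1-(1-x)^d\bigr),$$
and let $\tau_d$ be the largest fixed point of $g_d$ in $[0,1]$. Table 1 assigns a number $\theta$ to each class of networks. *Under OVH, the approximation threshold for choosing one seed in truly subquadratic time is $\delta/(\delta+\theta\Delta)$.*

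| Networks | $\theta$ | $\theta=0$ exactly when |
|---|---|---|
| In-degree at most $d$, where $d\ge2$ | $\tau_d$ | $\kappa\le 1/d$ |
| Undirected, degree at most $d$, where $d\ge3$ | $g_d(\tau_{d-1})$ | $\kappa\le1/(d-1)$ |
| All networks | $\kappa$ | never |

Table 1. The parameter $\theta$. Arc probabilities are arbitrary.

For example, take the default values of [2], namely $\kappa=1/2$ and $\Delta/\delta=3/2$. The threshold is $1$ for in-degree two, about $0.636$ for in-degree three, and $4/7$ with no degree bound.

Our contributions are as follows. **(1)** Under OVH, beating $\delta/(\delta+\theta\Delta)$ by a constant takes essentially quadratic time, for every fixed budget and even when all arc probabilities are 1 (§ 4). **(2)** For one seed or one greedy step, we come within $\epsilon$ of this ratio in near-linear time (§ 5). **(3)** When the probabilities entering each node sum to at most $\lambda$, a greedy step can be approximated within $1-\epsilon$ in near-linear time if $\kappa\lambda<1$. Under OVH this fails for some $\epsilon$ if $\kappa\lambda>1$ (§ 4, § 5). **(4)** With one seed and in-degree two, the ratio of RewGRD can be arbitrarily close to $\delta/(\delta+\kappa\Delta)$, even with unlimited samples (§ 6). Related work is in § 2 and open questions are in § 7.

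## 2 BACKGROUND & RELATED WORK

**Influence maximization.** Kempe et al. [11] gave the greedy $(1-1/e-\epsilon)$-approximation for the independent cascade model. Borgs et al. [5] introduced reverse influence sampling, which was refined in [19]. Recent work removes the budget factor from its running time [17, 24]. Our bound on the expected size of a sample is the standard one from this literature.

**Filter bubbles and competition.** Balancing the exposure to campaigns that do not block each other is studied in [3, 8, 20]. Reverse sampling is adapted to pure competition in [12], using distances to the rival seeds, and to complementary items in [13]. For FBRewMax, [2] proves NP-hardness when the budget is part of the input, and shows that the objective is neither monotone nor submodular. These results do not address the time needed for a fixed budget.

**Fine-grained complexity.** In the Orthogonal Vectors problem we are given lists $X,Y$ of $N$ vectors in $\{0,1\}^D$, and we ask whether some $x\in X$ and $y\in Y$ have inner product zero. *OVH* states that there is no $\eta>0$ for which a bounded-error randomized algorithm solves this in time $O(N^{2-\eta}\,\mathrm{poly}(D))$. It follows from the randomized Strong Exponential Time Hypothesis (SETH) [23]. We do not use the 3SUM or APSP hypotheses, which were recently refuted [1].

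Encoding orthogonality by distances through a layer of coordinate nodes goes back to Roditty and Vassilevska Williams [16]. Peng [15] proved SETH lower bounds for influence maximization on fully dynamic networks. Our networks are static.

**Phase transitions.** Thresholds on trees separate polynomial time from NP-hardness for the hard-core model [18, 22] and for influence maximization in Ising models [6]. Our directed gadget keeps a signal alive in a layered random graph. That idea comes from von Neumann's multiplexing [21] and from broadcasting on random DAGs [14].

In summary, the individual tools have precedents. To our knowledge, the exact subquadratic-time ratio, the transition, and the algorithm attaining the ratio are new.

## 3 RIC-FB MODEL AND THE NEXT SEED

### 3.1 The RIC-FB model

We use the possible world formulation of [2, § 3.5]. A network $G=(V,E,p)$ has $n$ nodes and $m$ arcs. An undirected edge is a pair of opposite arcs. A *world* consists of the following independent choices.

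- Each arc $(u,v)$ is *live* with probability $p_{uv}$.
- Each node is *open* with probability $\kappa$, and *closed* otherwise.
- Each node $v$ has a uniformly random order $o_v$ on its in-neighbors.

At time 0, the seeds in $S_a$ and $S_b$ adopt their items. A seed of both items first adopts its *tie item*, which may be fixed in advance or chosen by a coin. A node that adopts an item at time $t$ makes its live out-neighbors aware of it at time $t+1$.

When a non-seed $v$ first becomes aware of anything, it copies the first item of the in-neighbor that is earliest in $o_v$ among those informing it at that time. Any node that becomes aware of a second item adopts it immediately if it is open, and never if it is closed.

### 3.2 Reward maximization

Fix $S_a$. Let $\sigma(S)$ be the expected number of nodes reachable from $S$ along live arcs. Let $\gamma(S)$ be the expected number of nodes that adopt both items when $S_b=S$. Every node reachable from a seed adopts some item, so the net reward is
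$$\rho(S)=\delta\,\sigma(S_a\cup S)+\Delta\,\gamma(S).$$
FBRewMax asks to maximize $\rho(S)$ subject to $|S|\le k$. One step of the greedy algorithm for $\rho$ is the following problem.

**Problem 1 (NextSeed).** *Given $G$, $S_a$ and $S_b$, find a node $u$ maximizing $\rho(S_b\cup\{u\})$.*

Since $\rho(\{u\})\ge\rho(\emptyset)$, the case $S_b=\emptyset$ is FBRewMax with $k=1$.

### 3.3 Conventions

A network has *in-weight* at most $\lambda$ if $\sum_u p_{uv}\le\lambda$ for every $v$. The weighted cascade setting $p_{uv}=1/d_{in}(v)$, which is the default in [2], has $\lambda=1$.

The parameters $\kappa\in(0,1)$, $\delta,\Delta,\lambda,\epsilon>0$, $d$ and $k$ are constants. We do not need the assumption $\Delta>\delta$ of [2]. An algorithm *achieves ratio* $\alpha$ if, with probability at least $2/3$, its net reward is at least $\alpha$ times the optimum. Ratios always refer to the whole net reward, as in [2], and not to the marginal gain. Running times are expected times, and a random choice has unit cost. Distances are measured along live arcs.

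## 4 PROPERTIES OF RIC-FB

We first describe adoption in a fixed world. We then build the main gadget and use it to prove the lower bound.

### 4.1 First and second adoptions

The *ordered search* from $y$ is the breadth-first search that starts at $y$, follows live arcs backwards, and scans the in-neighbors of each node $v$ in the order $o_v$.

**Lemma 1.** *A node $y$ first adopts at time $\mathrm{dist}(S_a\cup S_b,y)$. Its first item is the first item of the first seed met by the ordered search from $y$.*

*Proof.* A first item is never refused, so the claim about time follows by induction. Starting at $y$, repeatedly move to the in-neighbor whose first item was copied, until a seed is reached. Each move goes to the earliest live in-neighbor that is one step closer to the seeds. The resulting path is therefore lexicographically least among the shortest backward paths from $y$ to the seed set. The ordered search lists nodes by distance, breaking ties by their lexicographically least shortest paths. Hence the path ends at the first seed met. □

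For an open node $v$, its *cluster* $C(v)$ is the set of nodes that reach $v$ by a live path consisting entirely of open nodes. Its *frontier* $F(v)$ is the set of closed nodes with a live arc into $C(v)$. For a closed node, both sets are empty.

**Lemma 2.** *An open node $v$ adopts item $i$ if and only if $C(v)$ contains a seed of $i$ or some node of $F(v)$ has first item $i$.*

*Proof.* Open nodes adopt every item they become aware of, which gives sufficiency. Conversely, if $v$ adopts $i$, there is a live path of $i$-adopters from a seed of $i$ to $v$. If all its nodes are open, the seed is in $C(v)$. Otherwise its last closed node is in $F(v)$, and $i$ is the only item that node adopts. □

Thus a seed of $b$ shuts $a$ out of $v$ only if it wins every frontier node that $a$ can reach. When frontiers are large, this condition can encode Orthogonal Vectors.

### 4.2 Collectors

We need a gadget that takes items from any two of $N$ sources and delivers both to a $\theta$ fraction of its nodes.

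A *collector* for a set $Y$ of $N$ labels is a network in which some nodes are *ports*, each carrying one label. In a given world, a port $q$ *feeds* a node $v\ne q$ if there is a live path from $q$ to $v$ whose nodes other than $q$ are open. A port is *$K$-isolated* if no other port has a path of length at most $K$ to it inside the collector.

**Lemma 3.** *Consider either of the following settings.*

*(i) $d\ge2$, $0<p\le1$ and $\kappa pd>1$. Here $\theta>0$ is the largest fixed point of $\psi(x)=g_d(px)$ in $[0,1]$.*

*(ii) $d\ge3$ and $\kappa(d-1)>1$. Here $\theta=g_d(\tau_{d-1})$.*

*Fix $K$ and $0<\epsilon<\theta$. Let $N\to\infty$, and let $T$ be even with $N\log^2T=o(T)$. In expected time $O(T)$ we can sample a collector on $(1-o(1))T$ nodes with the following property. For any two labels $y\ne y'$, with probability $1-o(1)$ over the collector and the world, there are at most $2N\ln N$ ports, and at least $(\theta-\epsilon)T$ nodes are fed both by a $K$-isolated port labeled $y$ and by one labeled $y'$.*

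*In (i), the collector is acyclic, has in-degree at most $d$ and in-weight at most $pd$, and has no arcs into ports. In (ii), it is undirected with degree at most $d$, and its ports have degree at most $d-1$. In (ii), and in (i) with $p=1$, all arc probabilities are 1.*

*Proof.*

**Setting (i).** Put $\beta=\theta-\epsilon/2$ and $\beta_0=\kappa p^2\beta/8$. The function $\psi$ is increasing and strictly concave, so $\psi(x)>x$ on $(0,\theta)$. Choose $\zeta\in(0,\beta_0]$ such that $\psi(x)\ge x+2\zeta$ on $[\beta_0,\beta]$. Let $h=1+\lceil1/\zeta\rceil$.

Take one port per label. Add layers $0,1,2,\dots$ of $W=\lceil\ln^2T\rceil$ nodes each, as many as fit in $T$ nodes. Every node outside layer 0 draws $d$ in-neighbors independently.

- Layer $1+(i-1)h$ is the *input layer* of the $i$th port. In it, each draw is that port with probability $1/2$, and otherwise a uniform node of the previous layer.
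- In all other layers, each draw is a uniform node of the previous layer.

Each drawn arc has probability $p$. Parallel arcs are merged into one arc that is live when any of them is. No arc enters a port, so all ports are $K$-isolated for every $K$.

Call a node *marked* if it is fed by each of the two ports $y,y'$ whose input layer is no later than its own layer. Let $f_t$ be the marked fraction of layer $t$. Then $f_0=1$ vacuously.

Given the earlier layers, the nodes of layer $t$ are marked independently. In an ordinary layer, the probability is at least $\psi(f_{t-1})$. In an input layer, it is at least $\kappa p^2f_{t-1}/4$: it suffices that the node is open, its first draw is the port, its second draw is marked, and both arcs are live.

By Hoeffding's inequality, with probability at least $1-Te^{-2\zeta^2W}=1-o(1)$, no $f_t$ falls more than $\zeta$ below its conditional mean. On this event:

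- in an input layer, $f_{t-1}\ge\beta$ implies $f_t\ge\beta_0$;
- in an ordinary layer, $f_{t-1}\ge\beta_0$ implies $f_t\ge\min(f_{t-1},\beta)+\zeta$.

By induction, $f_t\ge\beta$ for $t=0,h,\dots,Nh$ and for all $t\ge Nh$. The ports and the first $Nh$ layers contain $O(NW)=o(T)$ nodes. So at least $(\beta-o(1))T$ nodes are fed by both ports.

**Setting (ii).** Sample a uniformly random simple $d$-regular graph $G_0$ on $T$ nodes, by rejection from the configuration model. We use two known facts.

(a) Retain each node independently with a fixed probability $\pi\in(1/(d-1),1)$. The fraction of nodes in the largest retained component converges in probability to $\pi(1-\xi^d)$, where $\xi\in(0,1)$ solves $1-\xi=\pi(1-\xi^{d-1})$. This limit is continuous in $\pi$ [10, Theorems 3.5 and 3.11]; see also [7]. At $\pi=\kappa$ it equals $\theta$.

(b) There is $c_d>0$ such that, with probability $1-o(1)$, every node set $A$ has at least $c_d\min(|A|,T-|A|)$ edges to its complement [4].

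Let $r=(\ln N)/T$. Independently make each node a port with probability $Nr=o(1)$, and give each port a uniformly random label. Each port deletes one uniformly random incident edge. With probability $1-o(1)$, there are at most $2N\ln N$ ports.

Call a node retained if it is open and not a port. Let $A$ be the largest retained component, and note that none of its edges is deleted. The retention probability tends to $\kappa$. By (a), monotonicity in $\pi$ and the law of large numbers, with probability $1-o(1)$ we have
$$(\theta-\epsilon)T\le|A|\le(1+\kappa)T/2.$$
By (b), $A$ has $\Omega(T)$ outside neighbors in $G_0$, none of them retained. Greedily select $\Omega(T)$ of these at pairwise distance more than $2K$ in $G_0$.

Condition on $G_0$ and the retained set. The port choices of the other nodes remain independent. Each is a port labeled $y$ with probability at least $r$, and is a port at all with probability at most $Nr/(1-\kappa)=o(1)$. So a selected node is, with probability at least $(2/3-o(1))r$, a port labeled $y$ that keeps an edge into $A$ and has no other port within distance $K$ in $G_0$.

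These events concern disjoint balls and are independent. One of them occurs except with probability $e^{-\Omega(rT)}=o(1)$, and the resulting port feeds all of $A$. The same holds for $y'$. □

### 4.3 The lower bound

Take an Orthogonal Vectors instance $X,Y$. We may assume that $X$ has no zero vector and that $Y$ contains the all-ones vector $y_0$. Fix a setting of Lemma 3 and a small $\epsilon>0$. Let $T=\Theta(ND\log^4(ND))$ be even, and put
$$M=\lceil(k+1)/\epsilon\rceil,\qquad K=M+1,\qquad H=\lceil\log_2T\rceil+\lceil2\log_{1/\kappa}N\rceil.$$
Sample a collector whose labels are the entries of $Y$. The reduction gives up if there are more than $2N\ln N$ ports.

**Wiring a relation.** To *wire* $R\subseteq U\times U'$, give each $u\in U$ occurring in $R$ an out-tree. It starts with a path of $H$ arcs, called its *stem*. It continues with a tree of out-degree at most two, which has one leaf at depth $H$ for each pair containing $u$. Give each $u'\in U'$ occurring in $R$ the mirror-image in-tree, and identify the two leaves belonging to each pair. Finally, subdivide every arc into a *segment* of $K$ arcs.

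This uses $O(HK|R|)$ nodes. There is a directed path from $u$ to $u'$ exactly when $(u,u')\in R$, and its length is $4HK$.

**The network.** There are $M$ blocks. Block $j\in\{1,\dots,M\}$ contains an *entry* $x^j$ for each $x\in X$, a node for each coordinate, a *gate* $y^j$ for each $y\in Y$, and a copy of the collector. Put $\ell=8HK$ and $\ell'=12HK$.

1. Wire each entry $x^j$ to the coordinates $i$ with $x_i=1$.
2. Wire each coordinate $i$ to the gates $y^j$ with $y_i=1$.
3. Wire each gate $y^j$ to the ports labeled $y$.
4. For each gate $y^j$, add to the block a seed of $a$ with a private path of $\ell+2j$ arcs to the gate.
5. Join the blocks by the arcs $(x^j,x^{j+1})$.

All arcs outside the collectors have probability 1. In setting (ii), make them undirected.

Outside the collectors, all degrees are at most three, and in setting (i) all in-degrees are at most two. Each port gains one arc. Each block has $O(HK(ND+N\log N))=o(T)$ nodes outside its collector. Hence $n=(1+o(1))MT$ and $m=O(n)$.

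Give entries *level* 0, and let the level rise by one along each wiring arc. Gates then have level $\ell$ and ports have level $\ell'$. Give the whole collector level $\ell'$. For every gate $y^j$ and every port $q$ of block $j$,
$$\mathrm{dist}(S_a,y^j)=\ell+2j,\qquad \mathrm{dist}(S_a,q)=\ell'+2j.\tag{1}$$
Indeed, the seeds of block $j$ attain these values and cannot do better. A seed in another block must pass through level 0, so it needs at least $3\ell>\ell+2M$ steps to reach a gate of block $j$.

Every port is reachable from $S_a$. So a set $S$ of at most $k$ nodes adds to the spread only outside the collectors and in the at most $k$ collectors that it meets:
$$\sigma(S_a\cup S)\le\sigma(S_a)+(\epsilon+o(1))n.\tag{2}$$

**Lemma 4.** *If there is no orthogonal pair, then $\gamma(S)\le(\epsilon+o(1))n$ for every $S\subseteq V$ with $|S|\le k$.*

*Proof.* Let $e_j$ be the distance from $S$ to the set of entries of block $j$, possibly infinite. Step 5 gives $e_{j+1}\le e_j+1$, so $e_j=2j$ for at most one $j$. Discard that block and every block that meets $S$. At most $k+1\le\epsilon M$ blocks are discarded.

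Consider a remaining block $j$. Every path from $S$ into it passes through one of its entries. Since no pair is orthogonal, every entry has a path of length $\ell$ to every gate, and the levels rule out shorter paths. Therefore $\mathrm{dist}(S,y^j)=e_j+\ell$ for all $y$. This value does not depend on $y$ and differs from $\ell+2j$. By (1) and Lemma 1, all gates of the block have the same first item.

The gates separate the collector and the wiring of step 3 from all seeds. Hence every adopter in that part has this same first item. The other item can enter the collector only by crossing a whole stem as a second item, which requires that stem to be open. This has probability at most $N\kappa^H\le1/N$. So the remaining blocks contribute $o(n)$ to $\gamma(S)$. □

**Lemma 5.** *If $x\in X$ and $y\in Y$ are orthogonal, then with probability $1-o(1)$ over the collector, $\gamma(\{x^1\})\ge(\theta-\epsilon-o(1))n$.*

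*Proof.* Seed $b$ at $x^1$, and consider block $j$. Every port labeled $y_0$ is within distance $j-1+\ell'$ of $x^1$. By (1), its first item is $b$.

Let $q$ be a $K$-isolated port labeled $y$. We claim that $\mathrm{dist}(x^1,q)>\ell'+2j$, so that its first item is $a$. In setting (i), there is no path from $x^1$ to $q$. In setting (ii), take a simple path from $x^1$ to $q$. It avoids the private paths, which are pendant.

- If it ever steps down a level, it descends a whole segment. Its length is then at least $\ell'+2K>\ell'+2j$.
- Otherwise it follows $x^1,\dots,x^j$, climbs to a port whose label is not orthogonal to $x$, and continues inside the collector. That port is not $q$. By isolation, the length exceeds $j-1+\ell'+K\ge\ell'+2j$.

This proves the claim. A node fed by both $q$ and a port labeled $y_0$ adopts both items.

Now apply Lemma 3 to $y$ and $y_0$. By Markov's inequality, with probability $1-o(1)$ the sampled collector is one for which the lemma's event has conditional probability $1-o(1)$. Summing over the blocks gives the bound. □

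**Theorem 1.** *Assume OVH. Fix a class in Table 1 with $\theta>0$, a budget $k\ge1$, and $\epsilon_0,\eta>0$. No algorithm running in time $O((m+n)^{2-\eta})$ achieves ratio*
$$\alpha=\frac{\delta}{\delta+\theta\Delta}+\epsilon_0$$
*for FBRewMax with budget $k$ on that class. This holds even when all arc probabilities are 1 and, for the directed classes, the network is acyclic.*

*Proof.* We may assume $\alpha\le1$ and $\eta<1$. Since $\tau_d\to\kappa$ as $d\to\infty$, the third class follows from the first. Use setting (i) with $p=1$ for the first class, and setting (ii) for the second. Build the network and run the supposed algorithm to obtain $S$.

Suppose that there is an orthogonal pair. By (2) and Lemma 5, with probability at least $2/3-o(1)$,
$$\delta\sigma(S_a)+\delta\epsilon n+\Delta\gamma(S)\ \ge\ \alpha\bigl(\delta\sigma(S_a)+\Delta(\theta-\epsilon)n\bigr)-o(n).$$
Using $\sigma(S_a)\le n$, we get
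$$\begin{aligned}\Delta\gamma(S)/n&\ge\alpha(\delta+\theta\Delta)-\delta-(\delta+\Delta)\epsilon-o(1)\\&=\epsilon_0(\delta+\theta\Delta)-(\delta+\Delta)\epsilon-o(1).\end{aligned}$$
For a small enough constant $\epsilon$ and large $N$, this gives $\gamma(S)\ge4\epsilon n$. If there is no orthogonal pair, Lemma 4 gives $\gamma(S)\le2\epsilon n$.

We distinguish the two cases with probability $1-o(1)$ using $O(\log n)$ linear-time simulations of the diffusion. Since $m+n=O(ND\log^4(ND))$, the total time is $O(N^{2-\eta/2}\,\mathrm{poly}(D))$. This contradicts OVH. □

The same construction handles bounded in-weight.

**Theorem 2.** *Assume OVH, and let $\kappa\lambda>1$. There is $\alpha<1$ such that, for every fixed $k\ge1$ and $\eta>0$, no $O((m+n)^{2-\eta})$-time algorithm achieves ratio $\alpha$ for FBRewMax with budget $k$ on networks of in-weight at most $\lambda$.*

*Proof.* Use setting (i) with $d=\lceil\lambda\rceil$ and $p=\lambda/d$, so that $\theta>0$. Outside the collectors the in-weight is at most 2. If $\lambda\ge2$, the proof of Theorem 1 applies unchanged.

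Let $1<\lambda<2$. Take $K$ to be a large constant times $\log T$, which setting (i) permits. Each block still has $o(T)$ nodes outside its collector.

Every node $z$ of in-degree two outside the collectors ends two unbranched paths $z_0,\dots,z_K=z$ and $z'_0,\dots,z'_K=z$. Replace the arc $(z'_{K-1},z)$ by the $K$ arcs $(z'_t,z_{t+1})$ for $0\le t<K$, each with probability $\lambda-1$. All in-weights are now at most $\lambda$.

With probability at least $1-n(2-\lambda)^K=1-o(1)$, every such group of new arcs contains a live one. In that event, each $z$ is still exactly $K$ steps from both $z_0$ and $z'_0$. So all distances among seeds of $a$, entries, gates and ports are as before. Inequality (2) and Lemmas 4 and 5 change only by $o(n)$, and the proof of Theorem 1 applies. □

## 5 ALGORITHMS

Our algorithm keeps each RR graph whole and runs one search per frontier node. It forgoes the co-adoption reward only when the frontier has more than $L$ nodes, for a cutoff $L$.

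### 5.1 Exact weights on RR graphs

A *sample* consists of a uniformly random root $v$ and the part of a random world on the set $R$ of nodes that reach $v$. It is generated in time linear in its *size*
$$s=\sum_{x\in R}(1+d_{in}(x)).$$
When the seed set of $b$ is $S$, its *truncated reward* is
$$Z(S)=\delta\cdot\mathbf 1[v\text{ adopts an item}]+\Delta\cdot\mathbf 1[v\text{ adopts both items and }|F(v)|\le L].$$
Put $\rho_L(S)=n\,\mathbb E[Z(S)]$. Then
$$\delta\,\sigma(S_a\cup S)\le\rho_L(S)\le\rho(S).\tag{3}$$

**Lemma 6.** *The value $Z(S_b)$ and all values $Z(S_b\cup\{u\})$ for $u\in R$ can be computed in total time $O((L+1)s)$. For $u\notin R$, we have $Z(S_b\cup\{u\})=Z(S_b)$.*

*Proof.* Only seeds in $R$ affect $v$, and $v$ adopts an item exactly when $R$ contains a seed. One search finds $C(v)$ and $F(v)$. If $v$ is closed or $|F(v)|>L$, we are done.

Otherwise, run the ordered search from each $y\in F(v)$. It stays inside $R$. Let $z$ be the first node of $S_a\cup S_b$ that it meets, if any. By Lemma 1, adding $u$ to $S_b$ has the following effect on the first item of $y$.

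- If the search meets $u$ before any existing seed, the item becomes $b$.
- If $u=z\in S_a$, it becomes the tie item of $z$.
- In all other cases nothing changes.

Thus each search takes $O(s)$ time and determines the first item of $y$ for every candidate $u$. For each $u$, record whether some frontier node has first item $a$, and whether some has first item $b$. Together with the seeds in $C(v)$, these two bits decide co-adoption by Lemma 2. □

### 5.2 The loss from truncation

**Lemma 7.** *Let $\epsilon>0$.*

*(i) For each class in Table 1 there is a constant $L$ such that, for every node $v$ and every fixed set of live arcs, $\Pr[|F(v)|>L]\le\theta+\epsilon$.*

*(ii) If the in-weight is at most $\lambda$ and $\kappa\lambda<1$, there is $L=O(\log n)$ such that $\Pr[|F(v)|>L]\le\epsilon/n$ for every $v$.*

*Proof.* (i) For unrestricted networks take $L=0$, since a nonempty frontier requires $v$ to be open.

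For the other classes, let $A_t(v)$ be the event that a simple path of $t$ open nodes of $G$ ends at $v$. If it fails, all of $F(v)$ is within distance $t$ of $v$, so $|F(v)|\le d^{t+1}$. It therefore suffices to bound $\Pr[A_t(v)]$ for a large constant $t$.

For in-degree at most $d$, we claim that $\Pr[A_t(v)]\le g_d^{\,t}(1)$, where the superscript denotes iteration. This holds for $t=1$. The event $A_{t+1}(v)$ requires that $v$ be open and that $A_t(u)$ hold in $G-v$ for some in-neighbor $u$. The latter events are increasing in the set of open nodes, and are independent of whether $v$ is open.

By Harris's inequality [9], decreasing events in a product space are positively correlated. So none of the events $A_t(u)$ occurs with probability at least $(1-g_d^{\,t}(1))^d$, which proves the claim. The iterates $g_d^{\,t}(1)$ decrease to $\tau_d$.

In an undirected network, deleting $v$ leaves each neighbor with degree at most $d-1$. The same induction gives $\Pr[A_t(v)]\le g_{d-1}^{\,t}(1)$ whenever $v$ has degree at most $d-1$. For an arbitrary $v$, it follows that $\Pr[A_{t+1}(v)]\le g_d(g_{d-1}^{\,t}(1))$, which tends to $\theta$.

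(ii) Put $\mu=\kappa\lambda<1$, and suppose that $v$ is open. Explore $C(v)$ one node at a time. Processing a node reveals its live arcs from undiscovered nodes, and whether their tails are open. Given the past, the number of new open nodes is a sum of independent Bernoulli variables with mean at most $\mu$. The same holds for new closed nodes, with mean at most $\lambda$.

If $|C(v)|>t$, the first $t$ steps discover at least $t$ open nodes. The exponential moment bound with parameter $\ln(1/\mu)$ shows that this has probability at most $(\mu e^{1-\mu})^t$. If $|C(v)|\le t$ and $|F(v)|>L$, those steps discover more than $L$ closed nodes. This has probability at most $e^{(e-1)\lambda t-L}$. Since $\mu e^{1-\mu}<1$, suitable $t,L=O(\log n)$ give the result. □

A node can co-adopt only if it is reachable from $S_a$, an event determined by the live arcs. In case (i), therefore,
$$\rho(S)-\rho_L(S)\le\Delta(\theta+\epsilon)\sigma(S_a).$$
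In case (ii), the difference is at most $\Delta\epsilon$. Combining these bounds with (3), we get for every nonempty $S$
$$\rho_L(S)\ge\frac{\delta}{\delta+(\theta+\epsilon)\Delta}\,\rho(S),\tag{4}$$
where $\theta=0$ in case (ii).

### 5.3 Seed selection

It remains to maximize $\rho_L$. Let $B=\delta+\Delta$, and let $\Lambda$ be a sufficiently large constant times $\log n$.

```
Algorithm 1: FrontierSeed(G, S_a, S_b, L)
1  for i = 0, 1, 2, ... do
2      draw 2^i fresh samples
3      for every node u, let Q(u) be the sum of Z(S_b ∪ {u})/B over them
4      if max_u Q(u) ≥ Λ then return a node maximizing Q
```

In line 3, we store the sum of the values $Z(S_b)$ once and update only the differences for $u\in R$. By Lemma 6, each sample then costs $O((L+1)s)$, and each round costs a further $O(n)$.

**Theorem 3.** *For every fixed $\epsilon>0$ and a suitable $L$, FrontierSeed has the following guarantees for NextSeed. The ratios hold with probability at least $1-1/n$.*

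*(i) On each class in Table 1: ratio $\delta/(\delta+\theta\Delta)-\epsilon$ in time $O((m+n)\log n)$.*

*(ii) For in-weight at most $\lambda<1/\kappa$: ratio $1-\epsilon$ in time $O((m+n)\log^2n)$.*

*(iii) On all networks: ratio $1-\epsilon$ in time $O(n(m+n)\log n)$.*

*Proof.* Assume $\epsilon\le1/6$. Let $\nu(u)=\rho_L(S_b\cup\{u\})/(nB)$ and $\nu^*=\max_u\nu(u)$. By (3), $\nu^*\ge\delta/(nB)$. Let $i^*=O(\log n)$ be the first round with $2^{i}\nu^*\ge2\Lambda$.

**Ratio.** In round $i$, Bernstein's inequality gives
$$|Q(u)-2^i\nu(u)|\le\epsilon(2^i\nu^*+\Lambda)\tag{5}$$
except with probability $2e^{-\epsilon^2\Lambda/3}$. With probability at least $1-1/n$, this holds for all $u$ and all $i\le i^*$. The algorithm then stops by round $i^*$.

In the round where it stops, (5) gives $\Lambda\le(1+\epsilon)2^i\nu^*+\epsilon\Lambda$, and hence $\Lambda\le2\cdot2^i\nu^*$. Every error in (5) is then at most $3\epsilon\,2^i\nu^*$. So the returned node has $\nu(u)\ge(1-6\epsilon)\nu^*$.

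For (i) and (ii), take $L$ from Lemma 7, apply (3) and (4), and rescale $\epsilon$. For (iii), take $L=n$, so that $\rho_L=\rho$.

**Running time.** By (5), every round $i\ge i^*$ stops with probability at least $3/4$. The expected number of samples is therefore $O(\Lambda/\nu^*)$.

A node $x$ lies in $R$ with probability $\sigma(\{x\})/n$, which is at most $B\nu^*/\delta$ by (3). Hence $\mathbb E[s]\le(m+n)B\nu^*/\delta$. The samples of a round are independent of whether that round is reached. The expected total time is thus $O((L+1)(m+n)\Lambda)$. □

Theorem 1 and Theorem 3(i) match for $k=1$. For unrestricted networks, the achievability of this ratio already follows from [2, Lemma 2] by maximizing spread. Part (ii) covers weighted cascade networks for every fixed $\kappa<1$.

The theorems also confirm the assertion of [2] about general RR graphs. Suppose that all exact weights of a sample could be computed in time $O(s^{2-\eta})$, for some $0<\eta<1$. Since $s\le m+n$, FrontierSeed would achieve $1-\epsilon$ on all networks in time $O((m+n)^{2-\eta}\log n)$. By Theorem 1, this would refute OVH.

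## 6 COMPARISON WITH RewGRD

We now make Example 1 precise. RewGRD [2, § 5.3] grows a breadth-first tree backwards from a random root, keeping an arc only if its tail is new. The weight of a node is the reward gained at the root when that node is seeded in the tree. For $k=1$, RewGRD returns a node of maximum total weight.

**Proposition 1.** *For every $\epsilon>0$, there is an acyclic instance with in-degree two, all arc probabilities 1, and $k=1$, with the following property. As the number of trees grows, the probability that RewGRD obtains more than $\delta/(\delta+\kappa\Delta)+\epsilon$ times the optimum tends to 0.*

*Proof.* Take a path $s_0,s_1,c_1,\dots,c_H$ with $H\ge3$, and let $S_a=\{s_0\}$. Add nodes $u,z$ with arcs $(u,z)$ and $(u,c_1)$. Add $T$ audience nodes, each with in-neighbors $z$ and $c_H$.

The tree of an audience node finds $u$ through $z$ and omits $(u,c_1)$. If the root is closed, all weights are zero. If it is open, both $u$ and $z$ have weight $\Delta$, while a node of the path has positive weight only if $c_H$ is also open.

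Sum the expected weights over all roots. Node $z$ gets $\kappa\Delta T+\delta$. Node $u$ gets at least $\kappa\Delta T+2\delta$, since it also gains at its own root. Every other node gets at most $\kappa^2\Delta T+O(H)$. When $T/H$ is large, $u$ is the unique maximizer, and RewGRD returns it with probability tending to 1.

In the actual network, a seed at $u$ reaches $c_1$ before $a$ does. Item $a$ then reaches the audience only if all of $c_1,\dots,c_H$ are open. Hence
$$\rho(\{u\})\le(\delta+\kappa^H\Delta)T+O(H),\qquad \rho(\{z\})\ge(\delta+\kappa\Delta)T.$$
Take $H$ large, and then $T$ large. □

For $\kappa\le1/2$, FrontierSeed achieves $1-\epsilon$ in near-linear time on every network of in-degree two, including these instances.

## 7 SUMMARY AND FUTURE WORK

The cost of choosing a seed under RIC-FB is governed by the clusters of users who are willing to adopt both items. When these clusters are small, whole RR graphs can be scored exactly at little extra cost. When they percolate, the reward they carry cannot be optimized in truly subquadratic time under OVH. For the classes in Table 1, this gives the exact one-seed threshold $\delta/(\delta+\theta\Delta)$.

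Three questions remain. For $k\ge2$, our lower bound applies but we have no matching algorithm, since accurate greedy steps do not by themselves give a guarantee for a non-submodular objective. For bounded in-weight, we have not settled the critical case $\kappa\lambda=1$ or the exact ratio above it. Finally, our algorithm needs $\delta>0$, and the time needed to approximate co-adoption alone below the threshold is open.
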